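# Discovering causal orders without learning the mechanisms in binary exclusive-or skew acyclic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Skewed noise can reveal causal directions among binary variables, even when the mechanisms are arbitrary Boolean functions. However, the original method for this model asks for more than $2^d$ samples of $d$ variables, enough to learn the mechanisms themselves. In this paper, we ask how many samples the causal order alone requires. With unrestricted, unknown noise rates, $2^{\gamma d+o(d)}$ samples are necessary and sufficient to find an order that fits the data to a fixed small accuracy, where $\gamma=0.7662\ldots$. The same number is needed to check the model. With known noise rates, $2^{d/2}$ samples suffice for an approximately true causal order. Both figures are instances of exact exponents, which we express through the Shannon entropy and the fourth- or second-order Rényi entropy of the noise. No sparsity or faithfulness is assumed.

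## 1 INTRODUCTION

Conditional independences determine a causal graph only up to Markov equivalence (Spirtes et al., 2000). Restrictions on the noise can determine more. For binary data, (Inazumi et al., 2011) introduced the binary exclusive-or skew acyclic model, or BExSAM, in which each variable is an arbitrary Boolean function of its causes, flipped by a biased coin.

Their algorithm repeatedly removes a variable whose conditional distribution, given all the others, is constant up to a flip. It therefore works from a full frequency table, and both that paper and its extension (Inazumi et al., 2014) ask for about $2^d$ samples or more. Such a cost is unavoidable for the mechanisms, whose truth tables have $2^d-1$ entries in total. An order, however, takes only $O(d\log d)$ bits to describe.

Our objective is to decide whether the order is cheaper to learn, and by how much. It is exponentially cheaper. In the worst case, the mechanisms need about $2^d$ samples, a fitting order needs about $1.70^d$, and an order with known noise rates needs about $1.41^d$. Thus an order can be found when almost every typical pattern is still unobserved.

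The next section reviews related work. The third section states the tasks and the theorems, and the fourth gives the algorithms. The fifth evaluates the exponents, and the sixth discusses what remains open. Proofs are in the appendices.

## 2 RELATED WORK

Identifiability of discrete additive noise models has been studied for two variables (Peters et al., 2011a) and for several (Peters et al., 2011b), (Suzuki et al., 2014). These results concern the exact distribution, and the algorithm in the last study again uses a full frequency table.

Among finite-sample results, the closest is (Gao and Aragam, 2021). It recovers a graph under an entropy condition, which covers equal noise rates when a nondegeneracy condition holds. Its cost is polynomial for Markov boundaries of logarithmic size, but it estimates entropies over all patterns of a boundary. (Wadhwa and Dong, 2021) recover a Markov equivalence class under faithfulness, using the conditional independence test of (Canonne et al., 2018). That test takes about $2^{6d/7}$ samples when it conditions on $d$ bits. (Acharya et al., 2023) give tight bounds for two variables when interventions are available. To our knowledge, no matching bounds were known for ordering a BExSAM.

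We borrow three ideas from distribution testing. The first is to count coincidences among samples (Goldreich and Ron, 2011). The second is that frequent patterns can mask the information in rare ones (Batu et al., 2013), (Valiant, 2011). The third is to pair a fourth-degree statistic with a lower bound that matches three moments (Canonne et al., 2018).

These results do not give the exponents for a BExSAM. Its pattern probabilities are a hidden rearrangement of a product distribution, and part of the rearrangement can be learned. Its hard instances must also satisfy the structural equations exactly, in two different orders.

## 3 PROPOSED PRINCIPLES

### 3.1 MODEL AND TASKS

Throughout, $\log$ has base 2, TV is total variation distance, and $K\subseteq(0,1/2)$ is a fixed nonempty set of admissible noise rates.

**Definition 1** *A BExSAM consists of equations $x_i=f_i\oplus e_i$, $i=1,\dots,d$. The noises are independent, with rates $p_i=\Pr(e_i=1)\in(0,1/2)$. Each $f_i$ is a Boolean function of the variables that precede $x_i$ in some fixed order. Every such order is a "causal order", and its initial segments are "ancestral sets". A "$K$-model" is a BExSAM with all rates in $K$.*

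Rates above $1/2$ reduce to this case by negating $f_i$. We write $P$ for the distribution of $x$ and for its marginals. A dependence confined to one very rare pattern cannot be detected, so we allow a small error.

**Definition 2** *An order is "$\varepsilon$-causal" if some BExSAM with that order, driven by the same noises, produces the same vector $x$ with probability at least $1-\varepsilon$. It is "$\varepsilon$-fitting" if some $K$-model with that order is within $\varepsilon$ of $P$ in TV.*

The $0$-causal orders are exactly the causal orders, and an $\varepsilon$-causal order is $\varepsilon$-fitting. When the rates are unknown and unrestricted, a causal order cannot always be identified. Put $w(p)=\ln((1-p)/p)$, and call $(p,p^\circ)$ a "doubling pair" if $w(p^\circ)=2w(p)$. An instance is $(1/3,1/5)$.

**Example 1** *Give the following equations the rates $p,p,p^\circ$ of a doubling pair:*
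$$u=e_u,\qquad s=u\oplus e_s,\qquad v=us\oplus e_v.$$

With $t=p/(1-p)$, the probability of $(u,s,v)$ is proportional to $t^{2u+2v}$ if $s=0$, and to $t^{1+2(u\oplus v)}$ if $s=1$. This is symmetric in $u$ and $v$, so the reversed order fits exactly. In particular, $u$ meets the sink criterion in Theorem 1 of (Inazumi et al., 2011) without being a sink. We use only the other direction of that theorem, that a sink meets the criterion.

We also consider "model checking". Given samples from an arbitrary distribution, one must accept if it is a $K$-model, and reject if it is farther than $\varepsilon$ in TV from every $K$-model.

**Definition 3** *A task "has exponent $\gamma$" if, for every sufficiently small fixed $\varepsilon>0$, the least number of independent samples that gives success probability $2/3$ on every input is $2^{\gamma d+o(d)}$.*

### 3.2 SAMPLE EXPONENTS

Let $h$ be the binary entropy function. For $r\in\{2,4\}$, define
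$$\kappa_r(p)=p^r+(1-p)^r,\qquad \beta_r(p)=2(r-1)h(p)+\log\kappa_r(p).$$
Jensen's inequality gives $\kappa_r\ge2^{-(r-1)h}$, so $(r-1)h\le\beta_r\le2(r-1)h$. Let $h^*$ and $\beta_r^*$ be the suprema of $h$ and $\beta_r$ over $K$, and put
$$\gamma_r(K)=\left(\frac1{h^*}+\frac1{\beta_r^*}\right)^{-1}.$$

The cost of learning the whole model is our baseline.

**Proposition 1** *Estimating a $K$-model to within $\varepsilon$ in TV has exponent $h^*$, even if its order and rates are given.*

*Proof.* See Appendix 5.

**Theorem 1** *Let $\sup K<1/2$. If the rate of each variable is given, finding an $\varepsilon$-causal order of a $K$-model has exponent $\gamma_2(K)$.*

*Proof.* See Appendices 2 and 5.

With $\theta=1-2p$, we have $h(p)\le1-\theta^2/(2\ln2)$ and $\log\kappa_2(p)\le-1+\theta^2/\ln2$. Hence $\beta_2\le1$ and $\gamma_2(K)<1/2$. The exponent tends to $1/2$ as $\sup K\to1/2$.

**Theorem 2** *Let the rates be unknown.*

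1. *Model checking has exponent $\gamma_4(K)$.*
2. *An $\varepsilon$-fitting order of a $K$-model can be found from $2^{\gamma_4(K)d+o(d)}$ samples. If $K$ contains a doubling pair, this task has exponent exactly $\gamma_4(K)$.*

*Proof.* See Appendices 3 and 5.

For the unrestricted model, $K=(0,1/2)$, both tasks therefore have exponent
$$\frac{\beta}{1+\beta}=0.7662\ldots,\qquad \beta=\max_p\left[6h(p)+\log\left(p^4+(1-p)^4\right)\right]=3.2773\ldots$$
The hard instances in part 2 contain an edge whose direction is the same in all $\varepsilon$-fitting orders. Below the exponent, this one direction cannot be guessed with probability above $1/2+o(1)$.

By Example 1, an interval of rates containing a doubling pair does not always determine the causal order. On every other closed interval, the fitting order that we find is also approximately causal.

**Theorem 3** *Let $K$ be a closed interval of positive length with no doubling pair, and let the rates be unknown. An $\varepsilon$-causal order can be found from $2^{\gamma_4(K)d+o(d)}$ samples. For small $\varepsilon$, every method needs $2^{\gamma'd-o(d)}$ samples, where*
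$$\gamma'=\max\left\{\gamma_2(K),\,-\tfrac14\log\kappa_4(\max K)\right\}.$$

*Proof.* See Appendices 4 and 5.

### 3.3 CHARACTERIZATION OF ANCESTRAL SETS

Theorem 1 rests on a description of ancestral sets that involves only pairs of samples. For a set $B$ of variables, let $\varphi(e_B)$ be the probability of the noise vector $e_B$, and put
$$H_B=\sum_{i\in B}h(p_i),\qquad \kappa_B=\prod_{i\in B}\kappa_r(p_i).$$
In this subsection $r=2$. For disjoint sets $A,B$, with patterns $a,b$, put $\sigma=2^{-H_A}$, $g(t)=t^2/(t+\sigma)$ and
$$J=\sum_{a,b}\frac{P(a,b)^2}{P(a)+\sigma},\qquad J_0=\kappa_B\sum_{e_A}g(\varphi(e_A)).$$
The number $J_0$ depends only on the rates, and $J_0\le\kappa_B$.

**Proposition 2** *In a BExSAM, let $S=A\cup B$.*

1. *If $S$ is ancestral, then $J\ge J_0$.*
2. *If all of $A$ precedes all of $B$ in some causal order, then $J\le J_0$. Equality holds only if $x_S$ is independent of the noises outside $S$.*

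*Proof.* See Appendix 1.

Thus an ancestral set never shows a deficit, however it is split. A set that is influenced from outside shows a deficit under a suitable split.

## 4 PROPOSED ALGORITHMS AND COLLISION MEASURES

### 4.1 OUTLINE

We take $r=2$ for known rates and $r=4$ for unknown rates. Put
$$L=d^{9/10},\qquad n=\lceil2^{\gamma_rd+7L}\rceil,\qquad k=\lceil\gamma_rd/h^*\rceil.$$
A "split" of a set $S$ is a partition $(A,B)$ with $|A|=\min(|S|,k)$. Since $|B|\le d-k\le\gamma_rd/\beta_r^*$, every split and every choice of rates in $K$ satisfy
$$H_A\le\gamma_rd+1,\qquad 2^{2(r-1)H_B}\kappa_B\le2^{\gamma_rd}.\tag{1}$$

The exponents arise as follows. Sorting about $2^{H_A}$ samples yields $r$-tuples that agree on $A$. Such a tuple also agrees on $B$ with probability $\kappa_B$, but mostly at atypically frequent patterns. Only about $n2^{-(r-1)H_B}$ tuples agree at typical patterns. This number must exceed the fluctuation $\sqrt{n\kappa_B}$ of the rest, and the choice of $k$ balances the two requirements.

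In the proofs, $d$ is large and $c,C$ are positive constants independent of $d$. The function $t\mapsto\ln(p^{1-t}+(1-p)^{1-t})$ has a second derivative bounded uniformly in $p$ for $|t|\le1/2$. The Chernoff bound therefore gives, for all sets $B$ and all rates,
$$\Pr\left(|\log\varphi(e_B)+H_B|>L/2\right)\le\delta:=2^{-cd^{4/5}}.\tag{2}$$

### 4.2 CAUSAL ORDERING WITH KNOWN RATES

Take a block of $2n$ samples. For $s\le n$, let $s'>s$ be the next sample with the same $A$-pattern. Put $Y_s=(1+\sigma)^{-(s'-s)}$ if $s'\le s+n$ and the two samples agree on $B$. Otherwise put $Y_s=0$. Our estimate $\hat J$ is the median of $n^{-1}\sum_sY_s$ over $d^2$ independent blocks.

> input: $2d^2n$ samples and the rates.
> 1. compute $\hat J$ for every split of every set $S$.
> 2. accept $S$ if $\hat J\ge J_0-2^{-H_B-3L}$ for all its splits.
>
> output: an order whose initial segments are all accepted.

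Figure 1: Ordering with known rates

### 4.3 ORDERING AND MODEL CHECKING WITH UNKNOWN RATES

Consider a candidate order and candidate rates. For a variable $x_i$, let $S$ be its predecessors, and split $S$ so that $A$ comes first. Group the samples by their $A$-pattern, and cut each group into consecutive quadruples, discarding the remainder. Keep the $N$ quadruples whose members also agree on $B$.

Let $\chi_1,\dots,\chi_4$ be the values of $(-1)^{x_i}$ in a quadruple, and put $\theta=1-2p_i$ and
$$T=\sum_{\text{kept}}(\chi_1\chi_2-\theta^2)(\chi_3\chi_4-\theta^2).$$
A quadruple at the pattern $x_S=z$ contributes $(m(z)^2-\theta^2)^2$ in expectation, where $m(z)=E[(-1)^{x_i}\mid x_S=z]$.

> input: $n$ samples.
> 1. say that an order and rates in $K$ "pass" if $N\le n\kappa_B$ and $T\le d\sqrt{n\kappa_B}$ for every variable.
> 2. reject the model if nothing passes.
>
> output: a passing order.

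Figure 2: Ordering and model checking with unknown rates

### 4.4 COMPUTATIONAL COMPLEXITY

There are at most $3^d$ splits, so all statistics can be tabulated in time $3^dn\,\mathrm{poly}(d)$. Figure 1 then searches for a chain of subsets, and Figure 2 searches over orders and rates. We have not optimized these searches. Both algorithms are slower than that of (Inazumi et al., 2011).

## 5 NUMERICAL EVALUATION

Table 1 evaluates the formulas of subsection 3.2.

Table 1: Exponents for several sets of rates

| $K$ | estimation, $h^*$ | checking, $\gamma_4$ | ordering with known rates, $\gamma_2$ |
|---|---|---|---|
| $\{0.1\}$ | 0.469 | 0.387 | 0.273 |
| $\{0.3\}$ | 0.881 | 0.695 | 0.463 |
| $[0.1,0.4]$ | 0.971 | 0.749 | 0.492 |
| $[0.40,0.44]$ | 0.990 | 0.752 | 0.497 |
| $(0,1/2)$ | 1 | 0.766 | $1/2$ (limit) |

The sets in the third and fifth rows contain doubling pairs, so there $\gamma_4$ is also the exponent for a fitting order. The hard unrestricted models have nearly fair noise in their first 77% of variables, and rates near $0.30$ in the rest.

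In the fourth row, Theorem 3 places the exponent for causal ordering with unknown rates between $0.72$ and $0.76$. With known rates it is $0.497$. Knowing the rates thus saves an exponential factor even where they are identifiable.

## 6 DISCUSSION

For sets $K$ without a doubling pair, we have not determined the exact exponent of ordering with unknown rates. The two bounds of Theorem 3 differ, although both tend to $3/4$ as the interval approaches $1/2$. The obstacle is that frequent patterns may disclose the rates. Our matching lower bound prevents this by placing the reversible distribution of Example 1 at those patterns.

The results are asymptotic and concern the worst case. We have not optimized the $o(d)$ terms or the dependence on $\varepsilon$, and we claim no practical gain for small $d$.

## 7 CONCLUSION

We determined the sample exponents for ordering a BExSAM with known rates, for checking the model, and for finding a fitting order with unrestricted rates. Each is strictly smaller than the exponent for learning the mechanisms. Pairs of coinciding samples govern the first task, and quadruples govern the other two.

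## Appendix 1

**Proof of Proposition 2**

(Part 1) Since $S$ is ancestral, patterns $(a,b)$ correspond bijectively to noise vectors $e_S$. Write $P(a,b)=RW$, where $R=\varphi(e_A)$ and $W=\varphi(e_B)$ are regarded as functions of $(a,b)$. Put $\rho=R/(R+\sigma)$.

Apply $y^2/D\ge2y\xi-D\xi^2$ to each term of $J$, with $\xi=W\rho$. This gives
$$J\ge\kappa_B\sum_{e_A}(2R\rho-\sigma\rho^2)-\sum_{a,b}P(a)W^2\rho^2.\tag{3}$$

To bound the last sum, draw $x_S$ from $P$ and build a second vector $x'_S$ along a causal order. For $i\in A$, put $x'_i=x_i$. For $i\in B$, put $x'_i=f_i(x')\oplus\tilde e_i$, where $\tilde e_i$ is a fresh noise of rate $p_i^2/\kappa_2(p_i)$. Then $x'_S$ has distribution $P(a)W^2/\kappa_B$.

For $i\in A$, the noise corresponding to $x'$ is $e'_i=e_i\oplus f_i(x)\oplus f_i(x')$. Given all earlier draws, it equals 1 with probability $p_i$ or $1-p_i$, and hence with probability at least $p_i$. Thus $e'_A$ stochastically dominates $e_A$.

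Since $\rho$ decreases in every noise bit, the last sum in (3) is at most $\kappa_B\sum_{e_A}R\rho^2$. Finally $2R\rho-(R+\sigma)\rho^2=g(R)$, so $J\ge J_0$.

(Part 2) Let $\omega$ be the vector of noises outside $S$, and let $P_\omega$ be the law of $x_S$ given $\omega$. Substituting for the outside variables shows that $P_\omega$ is a BExSAM on $S$, with the same rates and the induced order. Hence
$$\sum_bP_\omega(b|a)^2=\kappa_B,\qquad \kappa_B\sum_ag(P_\omega(a))=J_0.$$
Put $V(a)=E\left[\|P_\omega(\cdot|a)-P(\cdot|a)\|_2^2\mid x_A=a\right]$. Then $J=\sum_ag(P(a))(\kappa_B-V(a))$. Using $g(t)=t-\sigma+\sigma^2/(t+\sigma)$ and $E_\omega P_\omega(a)=P(a)$, we obtain
$$J_0-J=\kappa_BE_\omega\sum_a\frac{\sigma^2(P_\omega(a)-P(a))^2}{(P_\omega(a)+\sigma)(P(a)+\sigma)^2}+\sum_ag(P(a))V(a).\tag{4}$$
Both terms are nonnegative, and both vanish only if $P_\omega=P$ for all $\omega$. ∎

## Appendix 2

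With $P_\omega$ as above, put $\ell(S)=E_\omega\mathrm{TV}(P_\omega,P)$, where both laws are on $x_S$.

**Lemma 1** *If $1-2p_i\ge\theta_0>0$ for all $i$, an order with initial segments $S_1,\dots,S_d$ is $\varepsilon$-causal for $\varepsilon=(2/\theta_0)\sum_j\ell(S_j)$.*

*Proof.* Fix $S$, and let $\Phi_\omega(e_S)$ be the value of $x_S$. Consider the two models on $S$ given by $\omega$ and $\omega'$. Along a pattern, look for the first variable at which their Boolean functions disagree. The two laws coincide up to that point. Under either law, such a variable exists with probability $D=\Pr(\Phi_\omega(e_S)\ne\Phi_{\omega'}(e_S))$.

Now take the event that this variable exists and equals the value of the first model's function. Its probabilities under the two laws differ by at least $\theta_0D$. Hence $D\le\mathrm{TV}(P_\omega,P_{\omega'})/\theta_0$. By averaging, some fixed $\omega'$ satisfies
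$$\Pr(x_S\ne\Phi_{\omega'}(e_S))\le2\ell(S)/\theta_0.$$

Apply this to $S=S_j=S_{j-1}\cup\{i\}$, and let $x'_i$ be coordinate $i$ of $\Phi_{\omega'}(e_S)$. It is the exclusive-or of $e_i$ with a function of $e_{S_{j-1}}$. By induction, $e_{S_{j-1}}$ is a function of $x'_{S_{j-1}}$. Thus $x'$ follows a BExSAM with the given order, and a union bound completes the proof. ∎

**Proof of the upper bound in Theorem 1**

(Estimation) Without the condition $s'\le s+n$, summing a geometric series gives $EY_s=J$. That condition lowers the mean by at most $(1+\sigma)^{-n}\le2^{-\sigma n}$, and $\sigma n\ge2^{7L-1}$ by (1).

Let $Z=\sum_sY_s$. Let $Z_t$ be the same sum when sample $t$ is ignored and the others keep their indices. If $s$ is the previous sample with the same $A$-pattern as $t$, then
$$|Z-Z_t|\le Y_t+Y_s+Y'_s.$$
Here $Y'_s$ uses the second following occurrence in place of the first, and undefined terms are zero.

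All these terms lie in $[0,1]$, and conditioning on the $A$-patterns shows that $EY'_s\le EY_s$. The Efron–Stein inequality gives
$$\mathrm{Var}\,Z\le\sum_tE(Z-Z_t)^2\le9nJ.$$
By Chebyshev's inequality, and Hoeffding's inequality for the median, with probability $1-o(1)$ every split satisfies
$$|\hat J-J|\le6\sqrt{J/n}+2^{-\sigma n}.$$

Put $\tau=2^{-H_B-3L}$. By (1), the numbers $\sqrt{\kappa_B/n}$, $1/n$ and $2^{-\sigma n}$ are all $o(\tau)$. If $J\ge J_0$, then
$$J-6\sqrt{J/n}\ge J_0-6\sqrt{J_0/n}-9/n.$$
By Proposition 2, every ancestral set is therefore accepted, so an output exists.

Conversely, let $S$ be accepted, and split it along a causal order. Then $J\le J_0\le\kappa_B$, so $\hat J\le J+\tau$ and $J_0-J\le2\tau$. Hence
$$\Gamma:=2^L\sqrt{2^{H_B}(J_0-J)}\le2^{1-L/2}.$$

(Bounding $\ell$) We have $\ell(S)\le t_A+t_B$, where
$$t_A=E_\omega\sum_a(P_\omega(a)-P(a))_+,\qquad t_B=E_{\omega,a}\mathrm{TV}(P_\omega(\cdot|a),P(\cdot|a)).$$
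By (2), $2^{-L}\le P_\omega(a)/\sigma\le2^L$ outside a set of $P_\omega$-probability $\delta$. If also $P(a)\le P_\omega(a)$, the denominator in (4) is at most $8\cdot2^{2L}\sigma^2P_\omega(a)$. The Cauchy–Schwarz inequality and $\kappa_B\ge2^{-H_B}$ give $t_A\le\delta+3\Gamma$.

By (2), $P_\omega(\cdot|a)$ puts mass at least $1-\delta$ on at most $2^{H_B+L}$ patterns. Thus
$$\mathrm{TV}(P_\omega(\cdot|a),P(\cdot|a))\le\delta+2^{(H_B+L)/2}\|P_\omega(\cdot|a)-P(\cdot|a)\|_2.$$
The event $P(a)<2^{-L-1}\sigma$ has probability at most $\delta+2t_A$, because it forces $P_\omega(a)<2^{-L}\sigma$ or $P(a)<P_\omega(a)/2$. Outside this event, $g(P(a))\ge2^{-L-2}P(a)$. The second term of (4) now gives $t_B\le2\delta+2t_A+2\Gamma$.

Every accepted set therefore has $\ell(S)=o(1/d)$, and Lemma 1 applies. ∎

## Appendix 3

**Proof of the upper bounds in Theorem 2**

Let $P$ be arbitrary, and put $\eta=2^{-d^{3/4}}$. Call a pattern $z$ "bad" if $\big||m(z)|-\theta\big|>\eta$. With probability $1-o(1)$, the following hold for all $A,B,i$ and all $\theta\in[0,1]$.

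(a) Each pattern $a$ with $nP(a)\ge d^2$ supplies at least $nP(a)/16$ quadruples.

(b) The number of kept quadruples at bad patterns is at least half of its conditional mean given the $A$-patterns, minus $d^2$.

(c) $\left|T-\sum_{\rm kept}(m(z)^2-\theta^2)^2\right|\le d\sqrt N$.

Statements (a) and (b) are Chernoff bounds. For (c), condition on the $S$-patterns and apply Hoeffding's inequality to the sums of $\chi_1\chi_2$, $\chi_3\chi_4$ and $\chi_1\chi_2\chi_3\chi_4$. Each bound fails with probability at most $e^{-cd^2}$. Only $2^{O(d)}$ bounds are needed, because the bad set changes at most $2^{d+1}$ times as $\theta$ varies.

By (1) and $\kappa_B\ge2^{-3H_B}$, all candidate rates satisfy
$$n\kappa_B\ge2^{7L},\qquad n2^{-3H_B}\ge2^{7L/2}\sqrt{n\kappa_B}.\tag{5}$$

(A true model passes) For a causal order and the true rates, $|m(z)|=\theta$ everywhere. Given the $A$-patterns, $N$ is binomial with mean at most $n\kappa_B/4$. By (5) and the Chernoff bound, $N\le n\kappa_B$ for all variables with probability $1-o(1)$. Then (c) gives the condition on $T$.

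(A passing candidate fits) Fix a passing candidate and a variable. Call $z=(a,b)$ "light" if $P(a)<2^{-H_A-L}$ or $P(b|a)<2^{-H_B-L}$, with the entropies computed from the candidate rates.

We claim that bad patterns which are not light have total probability at most $\eta$. Otherwise, by (1) and (a), the conditional mean in (b) is at least
$$\sum_{\text{bad, not light}}\frac{nP(a)}{16}P(b|a)^4\ge\frac{n\eta}{16}2^{-3H_B-3L}.$$
A bad pattern has $(m^2-\theta^2)^2\ge\eta^4$. Hence (b), (c) and (5) give
$$T\ge\eta^4\left(\frac{\eta}{32}2^{L/2}\sqrt{n\kappa_B}-d^2\right)-d\sqrt{n\kappa_B}>d\sqrt{n\kappa_B},$$
which contradicts passing.

Let $Q$ be the BExSAM with the candidate order and rates whose functions predict the more likely value under $P$. Couple $P$ and $Q$ maximally, one variable at a time. Let $\mu(z)$ be the probability that both have produced $z$ before the present variable. Then $\mu(a,b)$ is at most each of
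$$P(a,b),\quad Q(a,b),\quad P(a)Q(b|a),\quad Q(a)P(b|a).$$
At a light pattern, one of four things happens:

- $Q(a)<2^{-H_A-L/2}$;
- $Q(b|a)<2^{-H_B-L/2}$;
- $P(a)<2^{-L/2}Q(a)$;
- $P(b|a)<2^{-L/2}Q(b|a)$.

So light patterns have $\mu$-mass at most $2\delta+2^{1-L/2}$. After $z$, the coupling fails with probability $\big||m(z)|-\theta\big|/2$. Summing over the variables gives
$$\mathrm{TV}(P,Q)\le d\left(2\eta+2\delta+2^{1-L/2}\right)\le2^{-d^{2/3}}.\tag{6}$$
This proves both upper bounds. ∎

## Appendix 4

For a variable $x_i$ and the patterns $z$ of some other variables, define the "defect"
$$\Delta_i(P,\theta)=E\big||m(z)|-\theta\big|=\sum_z\Big||P(z,0)-P(z,1)|-\theta P(z)\Big|.$$
Replacing $P$ by $Q$ changes the terms of this sum by at most $4\,\mathrm{TV}(P,Q)$ in total.

**Proof of the upper bound in Theorem 3**

Let $w_-$ and $w_+$ be the least and greatest values of $w$ on $K$. By assumption, $w_+<2w_-$. Number the variables in a true causal order. Let $Q$ be the model in (6), and put $\epsilon=2^{-d^{2/3}}$. The difficulty is to keep this error from growing geometrically as variables are removed.

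Let $\Lambda(S)$ be the mutual information between $x_S$ and the noises outside $S$. Since every $P_\omega$ has entropy $H_S$, we have $\Lambda(S)=H(x_S)-H_S$. For $t\in S$, let $v_t$ be the conditional variance of $f_t$ given the earlier variables of $S$. The chain rule and the strong concavity of $h$ give
$$\sum_{t\in S}Ev_t\le C\Lambda(S).\tag{7}$$

Let $S$ be an initial segment of the output order, let $i$ be its last element in that order, and put $S'=S\setminus\{i\}$. Let $\theta$ and $\theta'$ be the values of $1-2p_i$ under $P$ and $Q$, and put $\rho=(\theta'-\theta)_+$. Consider the martingale
$$M_t=E\left[(-1)^{x_i}\mid x_s,\ s\in S',\ s\le t\right],\qquad i\le t\le d,$$
multiplied by a sign so that $M_i\ge0$. Then $0\le\theta-M_i\le4v_i$.

The defect of $x_i$ given $x_{S'}$ vanishes under $Q$, so $E\big||M_d|-\theta'\big|\le4\epsilon$. It follows that
$$\Lambda(S')-\Lambda(S)=h(p_i)-H(x_i|x_{S'})\le C(\rho+\epsilon).\tag{8}$$
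Put $\psi(u)=u\ln(9/u)$, which is concave and increasing on $[0,3]$. We claim that
$$\psi(\rho)\le C(\Lambda(S)+\epsilon^{1/3}).\tag{9}$$

Assume $\rho>0$. Fix $w_0$ with $w_+-w_-<w_0<w_-$. Let $\tau$ be the first time $t\ge i$ at which one of the following holds, with $\tau=d$ if there is none:

(i) $M_t\le\tanh(w_0/2)$;

(ii) the event $M_{t+1}>\theta'+\sqrt\epsilon$ has positive conditional probability.

Each value of the next variable has conditional probability at least $\min K$. Doob's maximal inequality for $(M_t-\theta')_+$ therefore bounds the probability of stopping by (ii) by $C\sqrt\epsilon$.

Consider a step $t\in S'$ with $i<t\le\tau$. Before this step, both values of $x_i$ have conditional probability at least $c$. Let $g_0,g_1$ be the conditional probabilities of $f_t=1$ given also $x_i=0,1$. Bayes' rule gives $|M_t-M_{t-1}|\le C|g_0-g_1|$.

Suppose that one of $g_0,g_1$ were within a sufficiently small constant of 0, and the other within it of 1. One value of $x_t$ would then raise the log-odds $2\,\mathrm{artanh}\,M$ by nearly $w(p_t)\ge w_-$. As $w_0+w_->w_+$, condition (ii) would already have held at time $t-1$. In every remaining case,
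$$|g_0-g_1|\le C\left(g_0(1-g_0)+g_1(1-g_1)\right),$$
and the right side is at most a constant times the conditional mean of $v_t$. By (7),
$$E\sum_{i<t\le\tau}|M_t-M_{t-1}|\le C\Lambda(S).\tag{10}$$
Since $\theta\ge\tanh(w_-/2)$, Markov's inequality for $|M_\tau-\theta|$ now bounds the probability of stopping by (i) by $C\Lambda(S)$.

Up to time $\tau$, the martingale $U_t=\theta'+\sqrt\epsilon-M_t$ lies in $[0,3]$, and $U_i\ge\rho$. Its increment $\xi$ from a value $U$ satisfies $|\xi|\le U/\min K$. For $U>0$,
$$\psi(U+\xi)\ge\psi(U)+\psi'(U)\xi-\xi^2/U.$$
Together with (10), this gives $\psi(\rho)\le E\psi(U_\tau)+C\Lambda(S)$.

The two stopping events contribute at most $C(\Lambda(S)+\sqrt\epsilon)$ to $E\psi(U_\tau)$. Outside them, $U_\tau\le\sqrt\epsilon+\big||M_d|-\theta'\big|$, so Jensen's inequality bounds the contribution by $\psi(\sqrt\epsilon+4\epsilon)$. This proves (9).

Put $y(S)=\Lambda(S)+\epsilon^{1/3}$. As long as $y(S)\le2^{-\sqrt d}$, (9) gives $\rho\le Cy(S)/\sqrt d$. Then (8) gives
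$$y(S')\le(1+C/\sqrt d)\,y(S).$$
The full set has $y=\epsilon^{1/3}$. By induction, every initial segment has $y\le e^{C\sqrt d}\epsilon^{1/3}\le2^{-\sqrt d}$. Pinsker's inequality gives $\ell(S)\le\sqrt{\Lambda(S)}=o(1/d)$, and Lemma 1 applies. ∎

## Appendix 5

All the lower bounds in Theorems 1–3 use one construction. Write $x=(z,y)$, where $y$ consists of two or three "test variables" and $z$ is the "context". A "table" is a distribution of $y$.

Let $\mu_*,\mu_0,\mu_1$ be priors on finitely many strictly positive tables, each table having at least three distinct entries. Each prior ends by shifting $y$ by a uniformly random binary vector. We require the table entries to have the same joint moments under $\mu_0$ and $\mu_1$ up to order $r-1$.

Fix a small $\zeta>0$. Choose $p',p''\in K$ with $h(p')\ge h^*-\zeta$ and $\beta_r(p'')\ge\beta_r^*-\zeta$. The context follows a BExSAM in which every function is a uniformly random function of all preceding variables, chosen independently. Its first $k$ variables form the "prefix" and have rate $p'$. The other $m=\gamma_rd/\beta_r^*-O(1)$ variables form the "suffix" and have rate $p''$.

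Call a prefix noise vector "small" if its probability is at most $2^{-k(h(p')-\zeta)}$. Call a suffix noise vector small if its probability is at most $2^{-m(h(p'')-\zeta)}$. A context is "active" if both of its noise vectors are small. Active contexts have total probability $1-o(1)$.

Under the hypothesis $\mathcal H_j$, $j\in\{0,1\}$, each context independently receives a table, which is the law of $y$ in that context. The table is drawn from $\mu_j$ if the context is active, and from $\mu_*$ otherwise.

**Lemma 2** *For a Poisson number of samples with mean $n_0=2^{(\gamma_r-8\zeta)d}$, the laws of the data under $\mathcal H_0$ and $\mathcal H_1$ are at TV distance $o(1)$.*

*Proof.* Reveal the prefix functions, which can only increase the distance. The data in different prefix patterns are then independent. Only prefixes with small noise can distinguish the hypotheses, and each of them has expected count at most 1.

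Consider such a prefix with $N$ samples. Put $\kappa=\kappa_r(p'')^m$ and
$$\alpha=\sum_{\text{small suffix noises }e}\varphi(e)^r\le2^{-(r-1)m(h(p'')-\zeta)}.$$
The sampled contexts have the same law under both hypotheses. Given them, let $\Pi$ be the probability that some context occurring at least $r$ times is active. A union bound gives $E\Pi\le N^r\alpha$.

By moment matching, the two conditional laws of the $y$-values are within $\Pi$ in TV. Every outcome has probability at least $c^N$. Their Kullback–Leibler divergence is therefore at most their $\chi^2$ divergence, which is at most $4c^{-N}\Pi^2$.

We next bound $\Pi$ pointwise. At each suffix coordinate, group the samples by their earlier coordinates. Because the functions are uniformly random, the contexts reveal exactly the noise bits of each group up to one common flip. The posterior laws at different coordinates are thus independent.

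Follow a context that occurs at least $r$ times. Its group divides at fewer than $N$ coordinates. At any other coordinate, the group has some size $s\ge r$, and its common noise bit equals 1 with probability
$$(p'')^s/\kappa_s(p'')\le\tilde p:=(p'')^r/\kappa_r(p'').$$
Smallness is an increasing event in the noise bits. Under independent bits of rate $\tilde p$, its probability is $\alpha/\kappa$. Forcing the exceptional bits to be 1 raises this by a factor of at most $\tilde p^{-N}$. Hence $\Pi\le N\tilde p^{-N}\alpha/\kappa$.

The divergence for this prefix is thus at most $C^N\alpha^2/\kappa$, and it is zero for $N=0$. Averaging over the Poisson counts and summing over prefixes gives at most
$$Cn_0\alpha^2/\kappa\le Cn_02^{-m(\beta_r^*-7\zeta)}=O(2^{-\zeta d}).$$
Pinsker's inequality completes the proof. ∎

Call a test variable "steady" for a prior if a single $\theta$ makes its defect, given the other test variables, zero in every table of that prior. The next lemma needs care because a fitting order could place context variables after the test variables.

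**Lemma 3** *There is $\varepsilon_0>0$, depending only on the priors, such that the following holds under $\mathcal H_j$ with probability $1-o(1)$. In every causal order of every BExSAM within $\varepsilon_0$ of $P$, the last test variable is steady for $\mu_j$.*

*Proof.* Condition on the context functions. Each context has probability $2^{-\Omega(d)}$. By the law of large numbers, each table of $\mu_j$ occupies contexts whose total probability is at least half of its prior weight. Hence, for some $c_0>0$, every unsteady test variable has $\Delta_i(P,\theta)\ge c_0$ for all $\theta$, given all other variables.

Let $c_1$ be the least table entry. Fix $\xi\in(0,1/2]$ with $(1+1/c_1)\xi\le c_0/2$. For a set $R$ of context variables, put $G_R=\max_{z_R}P(z_R|x_{-R})$, where $x_{-R}$ denotes all other variables. We claim that, with probability $1-o(1)$,
$$E_P|G_R-t|\ge c_2>0\quad\text{for all }R\ne\emptyset\text{ and }t\in[1/4,1-\xi].\tag{11}$$

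Fix $R$ and $t$. A "cell" is a pattern of the context variables outside $R$. Let $\pi_1\ge\pi_2\ge\cdots$ be the conditional probabilities of the contexts in a cell. Consider $y=0$, which has conditional probability at least $c_1$.

If $\pi_1\le c_1/8$, then $G_R\le1/8$. Otherwise, condition on all tables in the cell except the first, and let $W$ be the first table's entry at $y=0$. Then
$$G_R=\frac{\max(W,U)}{W+V}$$
for fixed numbers $0\le U\le V\le8/c_1$. The equation $G_R=t$ has at most two solutions $W$, whereas $W$ has at least three possible values. By compactness in $(U,V,t)$, we have $|G_R-t|\ge c$ with probability at least $c$, where $c$ depends only on the priors.

Cells of this second kind have independent tables, and each has probability $2^{-\Omega(d)}$. Hoeffding's inequality gives the bound in (11) for this $R$ and $t$, with failure probability $\exp(-2^{\Omega(d)})$. A union bound over $R$ and a fine finite grid of $t$ proves (11).

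Now let $Q$ be a BExSAM within $\varepsilon_0<c_2/4$ of $P$, with rates $q_l$. Suppose that a set $R$ of context variables is a final segment of its order. Under $Q$, the quantity $G_R$ is the constant $t_R=\prod_{l\in R}(1-q_l)$. Thus
$$E_P|G_R-t_R|=\sum_{x_{-R}}\left|\max_{z_R}P(x)-t_RP(x_{-R})\right|\le4\varepsilon_0,$$
and (11) gives $t_R\notin[1/4,1-\xi]$.

Adding one variable to $R$ multiplies $t_R$ by more than $1/2$. By induction, $t_R>1-\xi$ for the set $R$ of all variables after the last test variable $x_i$.

Let $F(x_{-R})$ be the most likely value of $z_R$ under $Q$. Then $P(z_R\ne F(x_{-R}))\le\xi+\varepsilon_0$. Pair up the patterns that differ only in $x_i$. Their $P$-probabilities differ by a factor of at most $1/c_1$. So the pairs in which some member violates $z_R=F(x_{-R})$ have total probability at most $(1+1/c_1)(\xi+\varepsilon_0)$.

On each other pair, $Q(x)=t_RQ(x_{-R})$, so the pair contributes nothing to $\Delta_i(Q,1-2q_i)$. Therefore
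$$\Delta_i(P,1-2q_i)\le4\varepsilon_0+(1+1/c_1)(\xi+\varepsilon_0).$$
This is less than $c_0$ for small $\varepsilon_0$, so $x_i$ is steady. ∎

Below, the uniform shift in each prior is understood. A shift preserves the order and the rates of a BExSAM table. The "mirror" of a prior exchanges $u$ and $v$.

**Proof of the lower bound in Theorem 1**

Take $r=2$ and $y=(u,v)$, both with a fixed rate $p\in K$. Let $\mu_*$ use the table of $(e_u,e_v)$, let $\mu_0$ use that of $(e_u,e_u\oplus e_v)$, and let $\mu_1$ be the mirror of $\mu_0$. The first moments are uniform. Both hypotheses produce $K$-models with the same rates.

Under $\mu_0$, the log-odds of $u$ given $v$ have absolute values $2w(p)$ and $0$, so $u$ is not steady. By Lemma 3, with probability $1-o(1)$ every $\varepsilon_0$-fitting order puts $u$ before $v$ under $\mathcal H_0$, and after $v$ under $\mathcal H_1$. A successful method using $n_0/2$ samples would therefore distinguish the hypotheses, contrary to Lemma 2. Finally let $\zeta\to0$, which does not affect $\varepsilon_0$. ∎

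**Proof of the lower bounds in Theorem 2**

Take $r=4$.

(Part 1) Fix $p\in K$ and put $\theta=1-2p$. In every table, let $u$ and $v$ be independent. Under $\mu_0=\mu_*$, both have bias $\pm\theta$. Under $\mu_1$, their biases are independent and uniform on the four values $\pm\sqrt{\theta^2\pm t}$, for a small fixed $t>0$. The moments agree up to order three.

Under $\mathcal H_0$, $P$ is a $K$-model. No test variable is steady for $\mu_1$. By Lemma 3, under $\mathcal H_1$ no BExSAM is within $\varepsilon_0$ of $P$, with probability $1-o(1)$. Lemma 2 gives the bound.

(Part 2) For any $p>p^\circ$ in $K$, put $\theta=1-2p$ and $\theta_\circ=1-2p^\circ$. There is $\lambda\in(0,1)$ with
$$\theta^2=\theta_\circ^2(1-\lambda+\lambda\theta^2).\tag{12}$$
Define a prior $\nu$ with rates $p$ for $u$ and $p^\circ$ for $v$. It uses the table of $(e_u,e_u\oplus e_v)$ with probability $\lambda$, and that of $(e_u,e_v)$ otherwise.

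We check that $\nu$ and its mirror have the same moments up to order three. A table is an affine function of the means $F_u,F_v,F_{uv}$ of $(-1)^u,(-1)^v,(-1)^{u\oplus v}$. After the uniform shift, the only monomials of degree one to three with nonzero mean are $F_u^2$, $F_v^2$, $F_{uv}^2$ and $F_uF_vF_{uv}$. The mirror fixes the last two and exchanges the first two, whose means agree by (12).

The variable $u$ is not steady for $\nu$. In the first table, its log-odds have absolute values $w(p^\circ)\pm w(p)$.

Now let $(p,p^\circ)$ be a doubling pair and take $y=(u,s,v)$. Let $\mu_*$ use the table of Example 1, so that it equals its own mirror. Extend $\nu$ by an independent variable $s$ of rate $p$. Put $\mu_0=(\mu_*+\nu)/2$, and let $\mu_1$ be its mirror.

Under $\mathcal H_0$, $P$ is a $K$-model with order $(z,u,s,v)$. Under $\mathcal H_1$, it is a $K$-model with order $(z,v,s,u)$. In Example 1, the log-odds of $s$ have absolute values $w(p)$ and $3w(p)$. Thus only $v$ is steady for $\mu_0$, and only $u$ for $\mu_1$. Lemmas 2 and 3 give the bound as in Theorem 1. ∎

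**Proof of the lower bound in Theorem 3**

The bound $\gamma_2(K)$ follows from Theorem 1. For the other bound, give all context variables the rate $\max K$, and make every context active. Take $y=(u,v)$, let $\mu_0=\nu$ for two distinct rates in $K$, and let $\mu_1$ be its mirror. The proof of Lemma 3 is unchanged.

Among $\kappa_4(\max K)^{-d/4}/d$ samples, some context occurs four times with probability $o(1)$. If none does, moment matching makes the two conditional laws of the data identical. ∎

**Proof of Proposition 1**

By (2), at most $2^{h^*d+L}$ patterns carry probability $1-\delta$. The empirical distribution of $2^{h^*d+2L}$ samples is therefore within $o(1)$ of $P$ in expected TV.

Conversely, let the first $d-1$ variables be independent, with rate $p'\in K$. Let $f_d$ be uniformly random, and give $x_d$ a fixed rate $p\in K$. The inputs of $f_d$ seen in $2^{(h(p')-\zeta)d}$ samples have total probability $o(1)$.

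Each unseen input $z$ contributes at least $P(z)(1-2p)/2$ to the expected TV error of any estimate. Given the data, these contributions are independent, and each varies by at most $P(z)=2^{-\Omega(d)}$. The error is thus at least $(1-2p)/2-o(1)$ with probability $1-o(1)$. Let $h(p')\to h^*$ and $\zeta\to0$. ∎
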